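\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\def\E{\mathbf{E}}
\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cP{\mathcal{P}}
\def\dist{\mathrm{d}}
\def\eps{\varepsilon}
\def\ind{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Random Multi-Constraint Projection with Memory:\\ Keeping Every Cut Can Be Exponentially Slower}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a strongly convex program whose $m$ constraints are accessed through projections onto $M$ randomly sampled sets at a time. Every projection yields a supporting halfspace, and it is natural to store these cuts and optimize over their intersection. We determine the worst-case exponent of this approach in large fixed dimension $n$. An elementary argument shows that $O((m/M)\eps^{-2})$ iterations reduce the constraint violation to $\eps$. We prove that $(m/M)\eps^{-2+O(1/n)}$ iterations can be necessary, whatever the batch size. The same instance defeats cyclic selection and the rule that adds a cut for every constraint. Yet adding only the deepest of all cuts solves it in $\mathrm{polylog}(1/\eps)$ iterations. Thus both sampling the constraints and keeping more cuts can cost a factor that is exponential in the number of digits of accuracy. We then give a filter that rejects certain valid cuts. For arbitrary convex constraints and without any regularity condition, the filtered method stops after $\mathrm{polylog}(1/\eps)$ batches and leaves an expected fraction $\mathrm{polylog}(1/\eps)/M$ of the constraints violated by more than $\eps$. Without the filter, half of them can stay violated for $\eps^{-\Omega(1)}$ batches.
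\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq-problem}
\begin{split}
&\text{minimize}\quad F(x)\\
&\text{subject to}\quad x\in\cX=\cP_0\cap\cX_1\cap\dots\cap\cX_m ,
\end{split}
\end{equation}
where $F$ is convex, the sets $\cX_i\subset\R^n$ are closed and convex, and $\cP_0$ is a known polyhedron, possibly $\R^n$. The number $m$ may be very large. A projection onto one set $\cX_i$ is available, but a projection onto $\cX$ is not.

Random projection methods follow each stochastic gradient step by a projection onto one sampled set (Nedi\'c \cite{Ned11}, Wang and Bertsekas \cite{WB16}). Wang, Chen, Liu and Gu \cite{WCLG15} sample $M$ sets and compare three ways of using them. The \emph{averaging} scheme averages the projected points. The \emph{max-set} scheme uses the most distant set. The \emph{polyhedral} scheme projects onto the intersection of all $M$ supporting halfspaces, or \emph{cuts}. Under a linear regularity condition they find that sampling costs only a constant factor. They rank the polyhedral scheme first, because its outer approximation of $\cX$ is the smallest, and they observe experimentally that its efficiency per sample grows with $M$.

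The same reasoning suggests keeping the cuts from one iteration to the next. This leads to the cutting-plane methods of Cheney and Goldstein \cite{CG59} and Kelley \cite{Kel60}. For cuts obtained from projections, Pang \cite{Pan15} proves convergence when the sets are used cyclically or all at once, and local superlinear convergence of a feasibility version under regularity conditions. Devanathan and Boyd \cite{DB24} keep cuts for every constraint and report large gains from memory. With a strongly convex objective, a Slater point and nearly most violated cuts, Oustry and Cerulli \cite{OC25} obtain an $O(1/k)$ rate. In stochastic programming it is known that adding several cuts at once does not always save iterations (Birge and Louveaux \cite{BL88}).

These results do not say what memory achieves in the worst case. Black-box lower bounds are of no help, because in fixed dimension the ellipsoid method needs only $O(\log(1/\eps))$ cuts. Three questions arise. First, does storing the cuts turn random projection into a high-accuracy method? Second, how much worse than the max-set scheme can the polyhedral scheme be? Third, does sampling still cost only a factor $m/M$?

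The aim of this paper is to answer these questions. To isolate the effect of the constraints, we take the objective to be known. There are three contributions.

\begin{enumerate}[(i)]
\item We prove a lower bound of $(m/M)\eps^{-2+O(1/n)}$ iterations for the polyhedral scheme with memory, for every $M$. It matches the elementary upper bound in $m$ and $M$, and in the exponent as $n$ grows. The instance has only two nontrivial sets. It also defeats the max-set scheme with $M<m$, and every rule that uses each set at least once in a polylogarithmic window. For successive projections we find the corresponding exponent, which is $1$. See Table \ref{tab-rates}.

\item We show that the slowdown does not depend on having a complicated known polyhedron. In the oracle model of \cite{WCLG15}, with $\cP_0=\R^n$ and any batch size, both schemes can leave half of the constraints violated for $\eps^{-\Omega(1)}$ iterations.

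\item We remove the slowdown with a filter, which rejects a cut if it is violated too strongly at an earlier iterate. The filtered max-set scheme stops after polylogarithmically many batches on every instance. It needs no regularity, no bound on $m$, and no second query to a sampled set.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Cuts that are stored & Worst-case iterations & Fraction violated by more than $\eps$\\
\hline
Polyhedral, any $M\le m$ & $(m/M)\,\eps^{-2+O(1/n)}$ & $0$\\
Max-set, $M<m$ & $(m/M)\,\eps^{-2+O(1/n)}$ & $0$\\
Cyclic, fixed $m$ & $\eps^{-2+O(1/n)}$ & $0$\\
\hline
Max-set, $M=m$ & $O(\log^{2n}(1/\eps))$ & $0$\\
Filtered max-set, any $M$ & $O(\log^{2n}(1/\eps))$ & $O(\log^{2n}(1/\eps)/M)$ on average\\
\hline
\end{tabular}
\caption{Strongly convex optimization with stored cuts, for fixed $n$ and $\eps\to0$. The first three rows are lower bounds, and each is matched by an upper bound with $\eps^{-2}$. The last two rows are upper bounds.}
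\label{tab-rates}
\end{table}

Section 2 describes the algorithms. Section 3 states and proves the lower bounds. Section 4 analyzes the filtered method and discusses the scope of the results, and Section 5 concludes.

\paragraph{Notations} Norms are Euclidean. For a nonempty closed convex set $Y$, we write $\Pi_Yx$ for the projection of $x$ and $\dist(x,Y)=\|x-\Pi_Yx\|$. The first unit vector is $e_1$, and $\ind[\cdot]$ is an indicator. When $f$ is given as a maximum of affine functions, we call these functions its \emph{pieces}.

\section{Random Multi-Constraint Projection Algorithms with Memory}

We use the constraint oracle of \cite{WCLG15}. Given $x$, it draws a fresh batch of $M$ of the $m$ sets, uniformly without replacement, and returns the $M$ projections of $x$. The sets themselves are not revealed. If $x\notin\cX_i$, the \emph{cut} of $\cX_i$ at $x$ is the affine function
$$\ell(x')=\frac{\langle x-\Pi_{\cX_i}x,\ x'-\Pi_{\cX_i}x\rangle}{\|x-\Pi_{\cX_i}x\|}.$$
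If $x\in\cX_i$, the cut is $\ell=0$. In both cases
\begin{equation}\label{eq-cut}
\ell(x)=\dist(x,\cX_i),\qquad \ell(x')\le\dist(x',\cX_i)\quad\text{for all }x'\in\R^n .
\end{equation}
We call $\ell(x)$ the \emph{depth} of the cut.

At iteration $k$, a \emph{selection rule} chooses some of the sets. Their cuts at $x_k$ are added to $\cP_k$ as inequalities $\ell\le0$, which gives a polyhedron $\cP_{k+1}\supset\cX$. We consider an optimization update and a projection update:
\begin{align}
x_{k+1}&=\argmin_{x\in\cP_{k+1}}F(x), \tag{O}\\
x_{k+1}&=\Pi_{\cP_{k+1}}x_k . \tag{P}
\end{align}
With $F(x)=\frac12\|x-x_\circ\|^2$, update (O) approximates $\Pi_\cX x_\circ$ and is the update of \cite[Algorithm 3.1]{Pan15}. Update (P) seeks any point of $\cX$. It is the feasibility step of \cite{WCLG15} with memory added.

\begin{algo}[Max-Set Method with Memory]\label{alg-max}
At iteration $k$, sample a batch at $x_k$, add a deepest cut of the batch, and apply (O) or (P).
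\end{algo}

\begin{algo}[Polyhedral Method with Memory]\label{alg-poly}
At iteration $k$, sample a batch at $x_k$, add all $M$ cuts, and apply (O) or (P).
\end{algo}

\begin{algo}[Filtered Max-Set Method]\label{alg-filter}
Given $\eps>0$, do the following at iteration $k$.
\begin{enumerate}[(1)]
\item Sample a batch at $x_k$. Call a cut $\ell$ \emph{admissible} if $\ell(x_j)\le h_j$ for all $j<k$.
\item Let $h_k$ be the largest depth of an admissible cut in the batch, or $0$ if there is none.
\item If $h_k\le\eps$, stop and return $x_k$. Otherwise add one admissible cut of depth $h_k$ and apply (O).
\end{enumerate}
\end{algo}

The lower bounds cover two wider classes of rules, which may depend arbitrarily on the past. A rule is \emph{$Q$-intermittent} if every set is selected at least once in any $Q$ consecutive iterations. This is a standard hypothesis for projection methods \cite{BB96}. Selecting all sets gives $Q=1$, and cyclic selection gives $Q=m$. A rule that selects from the sampled batch is \emph{accepting} if it selects at least one violated set whenever the batch contains one. Algorithms \ref{alg-max} and \ref{alg-poly} are accepting. Algorithm \ref{alg-filter} is not.

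\section{Slow Convergence Without Filtering}

The following assumption is in force throughout.

\begin{assumption}\label{as-basic}
The set $\cX$ is nonempty, and the following hold.
\begin{enumerate}[(a)]
\item Under (O), $F:\R^n\to\R$ is such that $F-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$, and $x_0=\argmin_{\cP_0}F$. We put $D^2=2(F^*-F(x_0))/\sigma$, where $F^*$ is the optimal value of \eqref{eq-problem}, and $\nu=2$.
\item Under (P), $x_0\in\cP_0$. We put $D=\dist(x_0,\cX)$ and $\nu=1$.
\end{enumerate}
\end{assumption}

Under (O) we always have $F(x_k)\le F^*$, so only feasibility is at issue. We measure it by
$$\tau_\eps=\min\Big\{k:\ \max_i\dist(x_k,\cX_i)\le\eps\Big\},\qquad
V_\eps(x)=\frac1m\,\#\{i:\ \dist(x,\cX_i)>\eps\}.$$
A criterion of the second type is used by Renegar and Zhou \cite{RZ21}. It remains meaningful when $m$ is too large for every set to be sampled.

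\subsection{Worst-Case Iteration Complexity}

Our main result is part (b) of the next theorem. Part (a) follows from standard arguments and shows that part (b) is nearly sharp.

\begin{theo}[Worst-Case Exponent]\label{th-main}\
\begin{enumerate}[(a)]
\item On every instance, Algorithms \ref{alg-max} and \ref{alg-poly} satisfy $\E[\tau_\eps]\le C_n\frac mM(D/\eps)^\nu$, and every $Q$-intermittent rule satisfies $\tau_\eps\le C_n(QD/\eps)^\nu$. Here $C_n$ depends only on $n$, and $C_n=1$ under (O).
\item Fix either update, a number $\gamma\in(0,1)$ and an integer $\beta\ge3$. There are a dimension $n=O(\beta/\gamma)$ and a number $\eps_0>0$ with the following property. For each $\eps<\eps_0$ there are a polytope $\cP_0$, two polyhedra $\cX_1,\cX_2\subset\R^n$, and an objective $F(x)=\frac12\|x-x_\circ\|^2$ (under (O)) or a starting point (under (P)), with $D\le2$, such that for every $m\ge2$, with $\cX_3=\dots=\cX_m=\R^n$ and $L=\ln(1/\eps)$:
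\begin{enumerate}[(i)]
\item every $Q$-intermittent rule with $Q\le L^\beta$ has $\tau_\eps\ge\eps^{-\nu+\gamma}$;
\item Algorithm \ref{alg-poly} with any $M\le m$, and every accepting rule with $M\le(1-1/L)m$, satisfy
$$\Pr\Big(\tau_\eps>\frac mM\,\eps^{-\nu+\gamma}\Big)\ge\frac12 .$$
\end{enumerate}
The lower bounds for (P) also hold for the gradient iteration $x_{k+1}=\Pi_{\cP_{k+1}}(x_k-\alpha_k\nabla F(x_k))$, with a linear objective and arbitrary stepsizes $\alpha_k\ge0$.
\end{enumerate}
\end{theo}

In particular, the worst-case number of projections used by Algorithm \ref{alg-poly} is about $m\eps^{-\nu}$ for every batch size. For fixed $M<m$, the condition on $M$ in (ii) holds once $\eps$ is small.

The instance in Theorem \ref{th-main} has a complicated polytope $\cP_0$, some very shallow cuts, and only two violated constraints. All three features can be removed at the price of a smaller exponent.

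\begin{theo}[Persistent Violation]\label{th-free}
There is an absolute constant $c>0$ with the following property. For all sufficiently small $\eps$ and every $M\ge1$, there is an instance in dimension $n=806$, with $m=4M$ polyhedra, $\cP_0=\R^n$, $F(x)=\frac12\|x-x_\circ\|^2$ and $D\le3$, on which each of Algorithms \ref{alg-max} and \ref{alg-poly} with update (O) satisfies, with probability at least $1-\eps^c$,
$$V_\eps(x_k)\ge\frac12\qquad\text{for all }k<\eps^{-c}.$$
On the same event, every nonzero cut in these iterations has depth greater than $\eps$.
\end{theo}

Both proofs use one construction. The iterates pass through a long sequence of stages. In each stage one of the two sets supplies a shallow \emph{steering} cut, which leads only to the next stage. The steering cuts of later stages would make much more progress. They are hidden behind the deeper cuts of a \emph{counter}, which the other set releases one at a time. A rule gains nothing unless it exhausts the counter, and each steering cut resets it.

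\subsection{Proofs of Theorems \ref{th-main} and \ref{th-free}}

We first define the cuts as functions on a finite set of states and then realize them in Euclidean space. The main difficulty is to make all steering cuts lie in a space of bounded dimension. A space-filling curve achieves this.

\begin{lemma}[Steering Functions]\label{lem-steer}
Let $p=160$ and $N\ge1$. There are functions $g_j$ on $\{0,\dots,N\}$, for $-p\le j<N$, with the following properties.
\begin{enumerate}[(a)]
\item $g_j(j)=2$ for $j\ge0$. Also $g_j(i)\le0$ whenever $i>j$, and whenever $i\ne j$ has the same parity as $j$.
\item For all $0\le u,i\le N$, we have $\sum_{j=u-p}^{u-1}g_j(i)\ge u-i+\ind[i\ne u]$.
\item All $g_j$ are integer combinations of the same $5p$ integer-valued functions. The coefficients and the values of these functions are $O(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H(0),H(1),\dots$ enumerate a square integer grid in the order of the Hilbert curve \cite{Hil91}. Take the smallest such grid, with a corner at the origin, that has at least $N+3$ points. Consecutive points are at distance $1$, and each aligned block of $4^l$ indices fills an aligned square of side $2^l$. Given $a\ne a'$, take the least $l\ge0$ with $|a-a'|\le4^l$. Then $H(a)$ and $H(a')$ lie in the same square or in two adjacent ones, so
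$$1\le\|H(a)-H(a')\|^2\le5\cdot4^l\le20|a-a'|.$$
For $-p\le i\le N+p$ put $H_i=H(\lfloor i/p\rfloor+1)$, and let $K(i,j)=\|H_i-H_j\|^2$. Congruences in this proof are modulo $p$. We have
\begin{equation}\label{eq-K}
K(j,j+p)=1,\qquad 1\le K(i,j)\le|i-j|/8\quad\text{if }i\equiv j\text{ and }i\ne j .
\end{equation}
Define
$$g_j(i)=\begin{cases}
2-2K(i,j)&\text{if }i\equiv j,\\
(j+p-1-i)+8K(i,j+p-1)&\text{if }i\equiv j-1,\\
0&\text{otherwise.}
\end{cases}$$
For (c), expand $K$ and use the products of the $p$ residue indicators with $1$, $i$, the two coordinates of $H_i$, and $\|H_i\|^2$.

For (a), the first line equals $2$ at $i=j$ and is nonpositive for $i\ne j$. The second line applies only when $i$ and $j$ have opposite parity, since $p$ is even. If moreover $i>j$, then $i\ge j+p-1$, and the second line is nonpositive by \eqref{eq-K}.

For (b), let $j$ be the index in $\{u-p,\dots,u-1\}$ with $j\equiv i$. At most two terms of the sum are nonzero. If $j=u-1$, they are $g_{u-1}(i)$ and $g_{u-p}(i)$, and their sum is $u-i+1+6K(i,j)$, as required. If $j\le u-2$, the sum is
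$$g_j(i)+g_{j+1}(i)=2-2K(i,j)+(j+p-i)+8K(i,j+p).$$
When $i=j+p$, this is $0$, which suffices because $i\ge u$. Otherwise \eqref{eq-K} and the triangle inequality give $K(i,j)\le(\sqrt{K(i,j+p)}+1)^2\le4K(i,j+p)$. The sum is then at least $2+j+p-i\ge2+u-i$.
\end{proof}

We now add the counter. Fix integers $q\ge2$ and $r,d\ge1$. A \emph{state} is a pair $s=(u,w)$ consisting of a stage $u\in\{0,\dots,N\}$ and a counter $w\in\{0,\dots,q-1\}^r$. States are ordered lexicographically, and $s^+$ denotes the successor of $s$. A state is \emph{regular} if $u<N$ and $w\ne(q-1,\dots,q-1)$. Let $b=\lceil(N+1)^{1/d}\rceil$, and let $v(i)\in\{0,\dots,b-1\}^d$ be the vector of base-$b$ digits of $i$.

For $s=(u,w)$ with $w\ne0$, let $l$ be the last position with $w_l\ne0$. Define a function on states and a weight by
$$c_s(i,z)=w_l-z_l-q\Big(\|v(i)-v(u)\|^2+\sum_{j<l}(z_j-w_j)^2\Big),\qquad \omega_s=3^{ql-w_l}.$$
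Put $\Lambda=8dq^2b^2$, $W_l=\Lambda^{r-l}$ for $0\le l\le r$, and $T=W_0(N+1)$. The \emph{potential} of a state is
$$t(i,z)=W_0\,i+\sum_{l=1}^rW_lz_l^2 .$$
Since $\sum_{l>j}W_l\le2W_j/\Lambda$, the potential is strictly increasing in the order of states. Its values are integers in $[0,T)$.

\begin{lemma}[Counter]\label{lem-counter}\
\begin{enumerate}[(a)]
\item $c_s(s')\le0$ if $s'\ge s$, or if $s$ and $s'$ have different stages.
\item At a regular state $s$, we have $\omega_{s^+}c_{s^+}(s)\ge3$. Every other value $\omega_{s'}c_{s'}(s)$ is at most $2/3$ of this one.
\item For $s=(u,w)$, let $w^{[l]}$ be $w$ with all digits after position $l$ set to zero, and put
$$\Gamma_s=W_0\sum_{j=u-p}^{u-1}g_j+\sum_{l:\,w_l>0}2W_lw_l\,c_{(u,w^{[l]})},$$
where $g_j(i,z)=g_j(i)$. Then $t(s')-t(s)+\Gamma_s(s')\ge\ind[s'\ne s]$ for every state $s'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The value $c_{(u,w)}(i,z)$ is positive exactly when $i=u$, $z_j=w_j$ for all $j<l$, and $z_l<w_l$. This proves (a).

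For (b), let $s=(u,w)$. The functions that are positive at $s$ are obtained by raising one digit $w_j$ by some $a\ge1$ and setting the later digits to zero. The weighted value is then $a\,3^{qj-w_j-a}$. Let $l$ be the last position with $w_l<q-1$, so that $j\le l$. The successor corresponds to $j=l$ and $a=1$, and its value is at least $3^{q(l-1)+1}$. For $j=l$ and $a\ge2$, the ratio to this value is $a\,3^{1-a}\le2/3$. For $j<l$, the value is at most $3^{q(l-1)-1}$.

For (c), let $s'=(i,z)$ and $\chi=\ind[i\ne u]$. We use Lemma \ref{lem-steer}(b), the identity $z_l^2-w_l^2+2w_l(w_l-z_l)=(z_l-w_l)^2$, and the bound $\|v(i)-v(u)\|^2\le db^2\chi$. They give
\begin{align*}
t(s')-t(s)+\Gamma_s(s')
&\ge W_0\chi+\sum_{l=1}^rW_l(z_l-w_l)^2-2q^2\sum_{l=1}^rW_l\Big(db^2\chi+\sum_{j<l}(z_j-w_j)^2\Big)\\
&\ge\frac{W_0}2\chi+\sum_{l=1}^{r-1}\frac{W_l}2(z_l-w_l)^2+(z_r-w_r)^2 .
\end{align*}
Every coefficient in the last line is at least $1$.
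\end{proof}

Next we place the states in Euclidean space. Let $n=803+d+2r$. Consider the following $n-2$ functions of a state $(i,z)$: the $800$ functions of Lemma \ref{lem-steer}(c), the coordinates of $v(i)$, the number $\|v(i)\|^2$, and the numbers $z_l$ and $z_l^2$. Divide each by $n\max\{1,B\}$, where $B$ is its largest absolute value on the states. This gives a vector $\psi(s)$ with $\|\psi(s)\|\le1$. For a scale $\rho>0$, put
$$y(s)=\big(t(s)/T,\ \rho\,\psi(s)\big)\in\R^{n-1},\qquad C=\mathrm{conv}\{y(s):\ s\text{ a state}\},\qquad y_\circ=-e_1 .$$
The defining formulas express $g_j$ and $c_s$ as affine functions of $y$, and we regard them as such from now on. By inspection of the coefficients, the gradients of all $\omega_sc_s$ have norm at most some
\begin{equation}\label{eq-G}
G=O\big(3^{qr}q^3b^2/\rho\big),
\end{equation}
where the implied constant depends only on $d$ and $r$.

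A collection of inequalities is \emph{matched} to $s=(u,w)$ if it consists of
\begin{itemize}
\item all inequalities $g_j\le0$ with $0\le j<u$,
\item all inequalities $c_{(u,z)}\le0$ with $0<z\le w$ in the lexicographic order, and
\item any number of inequalities $c_{s'}\le0$ with $s'$ in a stage before $u$.
\end{itemize}
The empty collection is matched to $(0,0)$. Suppose a collection is matched to a regular state $s=(u,w)$. Directly from the definition,
\begin{equation}\label{eq-moves}
\begin{split}
&\text{adding }c_{s^+}\le0\text{ makes it matched to }s^+;\\
&\text{adding }g_u\le0,\text{ with or without }c_{s^+}\le0,\text{ makes it matched to }(u+1,0).
\end{split}
\end{equation}

\begin{lemma}[Location of the Iterates]\label{lem-track}
Let $P$ be the set of points of $C$ that satisfy a collection matched to $s$. If $\rho\le1/(2\sqrt T)$, then $\Pi_Py_\circ=y(s)$. If $\rho\le1/(2T)$, then $\Pi_P(y(s')-\alpha e_1)=y(s)$ for all $s'\le s$ and $\alpha\ge0$.
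\end{lemma}

\begin{proof}
Lemmas \ref{lem-steer}(a) and \ref{lem-counter}(a) show that $y(s)\in P$. Take any $y\in P$, write it as a convex combination of the embedded states, and let $1-\mu$ be the weight of $y(s)$. Every term of $\Gamma_s$ is nonpositive at $y$. Indeed, the functions $g_j$ with $j<0$ are nonpositive on all of $C$, and the other terms come from the collection. Averaging Lemma \ref{lem-counter}(c) shows that the first coordinate of $y-y(s)$ is at least $\mu/T$. The remaining coordinates form a vector of norm at most $2\rho\mu$. Hence, under the respective hypotheses,
\begin{align*}
\langle y(s)-y_\circ,\ y-y(s)\rangle&\ge\mu/T-2\rho^2\mu\ge0,\\
\langle y(s)-y(s')+\alpha e_1,\ y-y(s)\rangle&\ge\mu/T^2-4\rho^2\mu\ge0\qquad(s'<s).
\end{align*}
For $s'=s$, the second inner product is at least $\alpha\mu/T\ge0$. These inequalities characterize the projections.
\end{proof}

The last lemma turns a prescribed inequality into the cut of a Euclidean projection. It uses one more coordinate $\xi$.

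\begin{lemma}[Realization of Cuts]\label{lem-real}
Let $f$ be a maximum of finitely many affine functions whose gradients have norm at most $G$. Suppose that one piece has $\ell(y)>0$, and that every other piece is at most $(1-\theta)\ell(y)$ at $y$, where $0<\theta\le1$. Let $A\ge G\sqrt{2/\theta}$ and $Z=\{(y',\xi):f(y')\le A\xi\}$. Then the cut of $Z$ at $(y,0)$ defines the halfspace $\{\ell(y')\le A\xi\}$, and its depth lies between $\ell(y)/(2A)$ and $\ell(y)/A$.
\end{lemma}

\begin{proof}
The projection of $(y,0)$ onto this halfspace is $(y-\mu\nabla\ell,\ \mu A)$, where $\mu=\ell(y)/(A^2+\|\nabla\ell\|^2)$. At this point any other piece is at most
$$(1-\theta)\mu(A^2+G^2)+\mu G^2\le\mu A^2 .$$
So the point lies in $Z$, and it is therefore the projection onto $Z$. Its distance from $(y,0)$ is $\ell(y)/(A^2+\|\nabla\ell\|^2)^{1/2}$.
\end{proof}

We call $\ell$ the \emph{leading piece} at $y$, with margin $\theta$. Choose $\kappa>0$ so small that every $\kappa g_j$ has gradient norm at most $G$ and value at most $1$ at all states. For $a\in\{1,2\}$, let $f_a$ be the maximum of
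\begin{itemize}
\item the functions $\kappa g_j$ with $0\le j<N$ and $j\equiv a\pmod2$, and
\item the functions $\omega_sc_s$ with $s=(u,w)$, $w\ne0$, $u<N$ and $u\not\equiv a\pmod2$.
\end{itemize}
All pieces are nonpositive at $y(N,0)$. At a regular state $s=(u,w)$, call the index $a\equiv u\pmod 2$ the \emph{steering index}. Lemmas \ref{lem-steer}(a) and \ref{lem-counter}(a),(b) give the following, with margin $1/3$ in both cases:
\begin{equation}\label{eq-lead}
\begin{split}
&\text{for the steering index, the leading piece at }y(s)\text{ is }\kappa g_u,\text{ with value }2\kappa;\\
&\text{for the other index, it is }\omega_{s^+}c_{s^+},\text{ with value at least }3 .
\end{split}
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{th-main}]
(a) Put $\delta_k=\|x_{k+1}-x_k\|$. This is at least the depth of every cut added at iteration $k$. Under (O), we have $F(x_{k+1})-F(x_k)\ge\sigma\delta_k^2/2$, so $\sum_k\delta_k^2\le D^2$.

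Under (P), the iterates stay within distance $D$ of $\Pi_\cX x_0$. Since the polyhedra are nested, $\|x_j-x_k\|\le\|x_i-x_k\|$ for $i\le j\le k$. A sequence in $\R^n$ with this property is called self-contracted, and its length is at most its diameter times a constant depending only on $n$ \cite{DDDL15}. (Length bounds of this kind are applied to nested projections in \cite{VS25}.) Thus $\sum_k\delta_k^\nu\le C_nD^\nu$ under both updates.

For $k<\tau_\eps$, the batch contains a set at distance greater than $\eps$ with conditional probability at least $M/m$. Both algorithms then have $\delta_k>\eps$. Summing over $k$ gives $\frac Mm\eps^\nu\E[\tau_\eps]\le C_nD^\nu$.

For an intermittent rule, let $k<\tau_\eps$ and $\dist(x_k,\cX_i)>\eps$. The set $\cX_i$ is selected at some iteration $k'\in[k,k+Q)$, so
$$\eps<\|x_k-x_{k'}\|+\dist(x_{k'},\cX_i)\le\sum_{j=k}^{k+Q-1}\delta_j .$$
This window contributes at least $\eps^\nu Q^{1-\nu}$ to $\sum_j\delta_j^\nu$. There are at least $\tau_\eps/Q$ disjoint such windows, which proves the bound.

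\smallskip
(b) Use the construction above with
$$r=2\beta,\quad d=\lceil16(r+1)/\gamma\rceil,\quad q=\lceil\sqrt L\,\rceil+1,\quad N=\lceil4\eps^{-\nu+\gamma}\rceil,\quad \rho=\tfrac12T^{-1/\nu}.$$
Then $n=O(\beta/\gamma)$ and $q^r-1\ge L^\beta$. As $\eps\to0$, we have $3^{qr}=\eps^{-o(1)}$, $b=O(\eps^{-2/d})$ and $N^{1/\nu}=O(\eps^{-1+\gamma/2})$. So \eqref{eq-G} gives
$$G\le\eps^{-o(1)}\,b^{2r+2}N^{1/\nu}\le\eps^{-1+\gamma/4-o(1)},$$
and $1/(2G)>\eps$ for small $\eps$. Define
$$\cP_0=C\times\{0\},\qquad\cX_a=\{(y,\xi):\ f_a(y)\le3G\xi\}\quad(a=1,2).$$
Under (O) take $x_\circ=(y_\circ,0)$. Under (P) take $x_0=(y(0,0),0)$, and for the gradient iteration take $F(x)=\langle e_1,x\rangle$. By Lemma \ref{lem-track}, the first iterate is $(y(0,0),0)$ in every case. The point $(y(N,0),0)$ is feasible. It gives $D^2\le3+\rho^2$ under (O) and $D^2\le1+4\rho^2$ under (P), so $D\le2$.

Suppose the iterate is at a regular state $s=(u,w)$, and the stored cuts, restricted to $\xi=0$, are matched to $s$. By \eqref{eq-lead} and Lemma \ref{lem-real}, the steering set offers the inequality $g_u\le0$. The other set offers $c_{s^+}\le0$ and lies at distance at least $1/(2G)>\eps$. By \eqref{eq-moves} and Lemma \ref{lem-track}, the next iterate is at state
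\begin{itemize}
\item $(u+1,0)$ if the steering set is selected,
\item $s^+$ if the other set is selected and the steering set is not, and
\item $s$ if neither is selected.
\end{itemize}
The stored cuts are again matched to the new state. By induction, $\tau_\eps$ is at least the first time at which the state is not regular. By that time either $N$ stages have been completed, or the counter has advanced $q^r-1$ times within one stage.

A $Q$-intermittent rule advances the counter at most $Q-1<q^r-1$ times in a stage. Hence $\tau_\eps\ge N$, which proves (i).

For (ii), call an iteration \emph{effective} if its batch contains $\cX_1$ or $\cX_2$. This has probability at most $2M/m$. Given the past and given that the iteration is effective, Algorithm \ref{alg-poly} selects the steering set with probability at least $1/2$. An accepting rule must select it whenever it is the only violated set in the batch. For such a rule the conditional probability is therefore at least
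$$\frac{M(m-M)}{m(m-1)}\cdot\frac m{2M}\ge\frac1{2L}.$$
In both cases the counter is exhausted in some stage with probability at most $N\exp(-L^\beta/(2L))$. This is at most $1/4$ for small $\eps$, because $N\le5e^{2L}$ and $\beta\ge3$.

Finally, an iteration completes a stage with conditional probability at most $M/m$. The expected number of stages completed in $\lfloor\frac mM\eps^{-\nu+\gamma}\rfloor$ iterations, counted while the state is regular, is thus at most $N/4$. By Markov's inequality it reaches $N$ with probability at most $1/4$. This proves (ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-free}]
The idea is to make the sets reveal the inequalities of $C$ before anything else. Take a large $N$, and let $r=d=1$, $q=\lceil10\ln N\rceil+1$ and $\rho=1/(2T)$. Then $n=806$.

Call a rational number \emph{short} if its numerator and denominator are $N^{O(1)}$ in absolute value. A bounded number of arithmetic operations preserves shortness, and distinct short numbers differ by at least $N^{-O(1)}$. All coordinates of the points $y(s)$ are short. We may choose $\kappa$ short, so that all pieces of $f_1$ and $f_2$ have short coefficients. Define also
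$$f_3=\kappa'\max\{\omega_sc_s:\ s=(u,w),\ w\ne0,\ u<N\},$$
where $\kappa'>0$ is short and so small that $f_3\le\kappa/2$ at all states. At a regular state $s$, the leading piece of $f_3$ is $\kappa'\omega_{s^+}c_{s^+}$, with margin $1/3$.

Because the dimension is fixed, $C=\{y:\phi_l(y)\le0,\ l=1,\dots,J\}$ for affine functions $\phi_l$ with short coefficients \cite[Theorem 10.2]{Sch86}, and $J=N^{O(1)}$. Consider all polyhedra defined by subfamilies of the inequalities $\phi_l\le0$ and $\ell\le0$, where $\ell$ ranges over the pieces of $f_1,f_2,f_3$. Each contains $y(N,0)$. Let $Y$ be the set of projections of $y_\circ$ onto these polyhedra. Every point of $Y$ is the projection of $y_\circ$ onto an affine subspace given by at most $n$ short equations. Hence it has short coordinates, and all the functions above take short values on $Y$.

Multiply $\phi_l$ by $1+l\zeta$, where $\zeta>0$ is short and small enough to preserve all strict inequalities among the values $\phi_l(y)$ at each $y\in Y$. The positive values at each point of $Y$ are now distinct. Then multiply all $\phi_l$ by a common short factor, so that each of their positive values on $Y$ is at least twice every value of $f_1,f_2,f_3$ on $Y$. These steps change neither $C$ nor $Y$. Put
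$$\tilde f_a=\max\{f_a,\phi_1,\dots,\phi_J\},\qquad a=1,2,3 .$$
At a point of $Y\setminus C$, all three functions have the same leading piece $\phi_l$, with margin $N^{-O(1)}$. At a regular state, their leading pieces are those of $f_1,f_2,f_3$. Choose a short $A\ge\max_a\tilde f_a(y_\circ)$ that is large enough for Lemma \ref{lem-real} to apply at all these points. Define
$$Z_a=\{(y,\xi):\ \tilde f_a(y)\le A\xi\}\quad(a=1,2,3),\qquad Z_4=\{(y,\xi):\ \xi\le0\}.$$
The instance consists of $Z_1$, $Z_2$, $2M-2$ copies of $Z_3$ and $2M$ copies of $Z_4$, with $x_\circ=(y_\circ,1)$. The point $(y(N,0),0)$ is feasible, so $D\le3$.

The point $x_0=x_\circ$ lies in $Z_1,Z_2,Z_3$ and at distance $1$ from $Z_4$. Thus $V_\eps(x_k)=1/2$ until $Z_4$ is sampled, and then both algorithms add $\xi\le0$. As long as the other stored cuts have the form $\ell(y)\le A\xi$ for pieces $\ell$, raising $\xi$ to $0$ preserves feasibility and lowers the objective. So each later iterate is $(y_k,0)$ with $y_k\in Y$.

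We argue by induction that the stored cuts keep this form. We also maintain that the stored cuts other than the $\phi_l$, restricted to $\xi=0$, are matched to a \emph{current state} $s=(u,w)$, initially $(0,0)$. Suppose $s$ is regular.
\begin{itemize}
\item If $y_k\notin C$, then $Z_1,Z_2,Z_3$ all offer an inequality of $C$. The current state does not change.
\item If $y_k\in C$, then $y_k$ is also the projection of $y_\circ$ onto the part of $C$ that satisfies the stored cuts. By Lemma \ref{lem-track}, $y_k=y(s)$. The steering set offers $g_u\le0$, and the other two offer $c_{s^+}\le0$. The current state stays the same or changes according to \eqref{eq-moves}.
\end{itemize}
In both cases Lemma \ref{lem-real} shows that $Z_1,Z_2,Z_3$ are at distance at least $N^{-c_0}$, for an absolute constant $c_0$. These sets make up half of the constraints.

In the second case the steering cut has depth at least $\kappa/A$, whereas the cut of $Z_3$ has depth at most $\kappa/(2A)$. So both algorithms complete the stage if the batch contains the steering set and omits the other one of $Z_1,Z_2$. This has probability $\frac Mm\cdot\frac{m-M}{m-1}\ge\frac3{16}$. The counter is therefore exhausted in some stage with probability at most $N(13/16)^{q-1}\le1/N$. Otherwise the current state is regular for all $k<N$. Take $c=1/(2c_0)$ and $N=\lceil\eps^{-c}\rceil$. Then $N^{-c_0}>\eps$ for small $\eps$, and the theorem follows.
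\end{proof}

\section{Convergence Rate of the Filtered Method}

The steering cuts of Section 3 are barely violated where they are generated, but they are heavily violated at some earlier iterates. An algorithm can observe this without seeing the sets. Algorithm \ref{alg-filter} rejects such cuts. We show that this rules out slow convergence on every instance, and that few constraints are lost by the rejections.

\subsection{Iteration Count and Feasibility Error}

\begin{theo}[Polylogarithmic Convergence under Sampling]\label{th-filter}
Let $0<\eps<D$, and put
$$L=\lceil\log_2(D/\eps)\rceil,\qquad\bar k=2\big(3(9n)^nL^2\big)^n .$$
For every outcome of the sampling, Algorithm \ref{alg-filter} stops after at most $\bar k$ batches. Its output $\hat x\in\cP_0$ satisfies
$$F(\hat x)\le F^*,\qquad\E[V_\eps(\hat x)]\le\Big(1-\frac Mm\Big)\frac{\bar k}{M+1}.$$
When $M=m$, no cut is rejected, so Algorithm \ref{alg-max} with update (O) has $\tau_\eps<\bar k$.
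\end{theo}

The proof uses a deterministic counting lemma. The role of the filter is to enforce the hypothesis of this lemma under sampling.

\begin{lemma}\label{lem-count}
Suppose that in iterations $k=0,\dots,K-1$ of update (O) a single cut $\ell_k$ is added, of depth $h_k>\eps$, and that $\ell_j(x_i)\le h_i$ for all $i,j<K$. Then $K+1\le\bar k$.
\end{lemma}

\begin{proof}
Write $F_k=F(x_k)$, and let $x^*$ solve \eqref{eq-problem}. Strong convexity gives $h_k\le\|x_k-x^*\|\le D$ and
\begin{equation}\label{eq-range}
\sigma\eps^2/2<F_k-F_i\le\sigma D^2/2\qquad\text{for }i<k .
\end{equation}
The constraints defining $x_k$ are linear. By the optimality conditions and Carath\'eodory's theorem, there are a set $B_k\subset\{0,\dots,k-1\}$ of at most $n$ active cuts and multipliers $\lambda_{kj}>0$ such that
$$\sum_{j\in B_k}\lambda_{kj}\ell_j(x)\ge F_k-F(x)\qquad\text{for all }x\in\cP_0 .$$
Let $I\subset\{0,\dots,K-1\}$ be an interval. Cuts generated before $I$ are nonpositive at the iterates in $I$, so
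\begin{equation}\label{eq-kkt}
\sum_{j\in B_k\cap I}\lambda_{kj}\ell_j(x_i)\ge F_k-F_i\qquad\text{for all }i,k\in I .
\end{equation}
In particular, $B_k\cap I$ is nonempty for every $k\in I$ except the first. For each such $k$, pick an index $j\in B_k\cap I$ with the largest multiplier $\lambda$, and call it a \emph{leader} of $I$. Each term in \eqref{eq-kkt} is at most $\lambda h_i$. Therefore
\begin{equation}\label{eq-leader}
n\lambda h_i\ge F_k-F_i,\qquad\ell_j(x_i)\ge\frac{F_k-F_i}\lambda-(n-1)h_i\qquad\text{for all }i\in I .
\end{equation}

\emph{Counting the leaders.} Split $I$ into at most $L$ classes of the form $h_i\in(\eta,2\eta]$. Let $i_0$ be the first index in a class. By \eqref{eq-range}, the other indices of the class fall into at most $2L$ groups of the form $F_i-F_{i_0}\in(\Delta,2\Delta]$.

Let $j$ be a leader in such a group, picked for the index $k>j$. The first inequality in \eqref{eq-leader}, taken at $i_0$, gives $2n\lambda\eta>\Delta$. For every $i$ in the group we have $F_k-F_i>-\Delta$, so the second inequality gives
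$$-(4n-2)\eta\le\ell_j(x_i)\le2\eta .$$
Consider the seminorm $\max_j|\langle\nabla\ell_j,\cdot\rangle|$, where $j$ ranges over the leaders in the group. In this seminorm the points $x_j$ of these leaders have diameter at most $4n\eta$. They are also more than $\eta$ apart, since $\ell_j(x_j)>\eta$ and $\ell_j(x_{j'})\le0$ for $j'>j$. Comparing volumes in the quotient by the null space of the seminorm shows that there are at most $(8n+1)^n$ of them. Hence $I$ has at most $L(1+2L(9n)^n)\le R-1$ leaders, where $R=3(9n)^nL^2$.

\emph{Induction.} We claim that if $|B_k\cap I|\le a$ for all $k\in I$, then $|I|+1\le2R^a$. For $a=0$, we have seen that $|I|\le1$. For $a\ge1$, delete the leaders from $I$. This leaves at most $R$ possibly empty intervals $I'$, and $|I|+1=\sum_{I'}(|I'|+1)$. For each $k\in I'$, the set $B_k\cap I$ is empty or contains a leader, so $|B_k\cap I'|\le a-1$. The claim follows by induction. Taking $a=n$ and $I=\{0,\dots,K-1\}$ proves the lemma.
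\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th-filter}]
The added cuts satisfy $\ell_j(x_i)\le h_i$. For $i<j$ this is admissibility, for $i=j$ it is an equality, and for $i>j$ we have $\ell_j(x_i)\le0$. By Lemma \ref{lem-count}, the algorithm stops at an index $K$ with $K+1\le\bar k$. Since $\cX\subset\cP_K$, we have $F(\hat x)\le F^*$.

At iteration $k\le K$, give each of the $m$ sets a score. The score is the depth of its cut at $x_k$ if that cut is admissible, and $0$ otherwise. The scores are determined before the batch is drawn, and $h_k$ is the largest score in the batch. Let $U_k$ be the set of indices with score greater than $h_k$. It is disjoint from the batch. If $M<m$, one further draw without replacement has a score strictly above the first $M$ with probability at most $1/(M+1)$, by symmetry. So, given the past,
$$\E\big[\,|U_k|/m\,\big]\le\frac{1-M/m}{M+1}.$$

Now suppose $\dist(\hat x,\cX_i)>\eps$. Since $h_K\le\eps$, there is a first $k\le K$ with $\dist(x_k,\cX_i)>h_k$. By \eqref{eq-cut}, the cut $\ell$ of $\cX_i$ at $x_k$ satisfies
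$$\ell(x_j)\le\dist(x_j,\cX_i)\le h_j\qquad\text{for all }j<k .$$
It is thus admissible, and $i\in U_k$. Consequently $V_\eps(\hat x)\le\sum_{k\le K}|U_k|/m$. Taking expectations over at most $\bar k$ iterations proves the bound.

If $M=m$, induction on $k$ and \eqref{eq-cut} show that $h_k=\max_i\dist(x_k,\cX_i)$ and that every cut is admissible. This proves the last statement.
\end{proof}

\paragraph{Remark.} The same proof applies to independent draws from any measurable family of convex sets. Then $V_\eps$ is a probability, and the factor $1-M/m$ is dropped. In fixed dimension, an expected violated fraction $\delta$ costs $\mathrm{polylog}(D/\eps)/\delta$ projections in total.

\subsection{Summary and Discussions}

Take the instance of Theorem \ref{th-main} with $m=2$ and update (O). Adding both cuts at each iteration requires $\eps^{-2+\gamma}$ iterations. So does alternating between the two sets, or choosing one at random. Adding only the deeper cut requires $\mathrm{polylog}(1/\eps)$ iterations by Theorem \ref{th-filter}. The smaller polyhedron is at least as good in any single step, but it can be exponentially worse, in the number of digits, over the whole run.

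Theorems \ref{th-free} and \ref{th-filter} give the same separation for equal batch sizes. With $M\ge\bar k/\delta$, the filter reduces the expected violated fraction to $\delta$ within $\bar k$ batches. Without it, the fraction can remain at least $1/2$ for $\eps^{-c}$ batches, however large $M$ is.

These results concern methods that store their cuts, so they do not conflict with the theorems of \cite{WCLG15}. They show that the ranking and the small cost of sampling found there do not survive the addition of memory. We have not treated the averaging scheme or gradient noise. The exponents in Theorem \ref{th-main} are sharp only in the limit of large $n$, and we have not tried to minimize the dimension in Theorem \ref{th-free}.

Theorem \ref{th-filter} is not meant to compete with methods of other kinds. Randomized ellipsoid methods for feasibility \cite{KDV03} depend polynomially on $n$. The scenario approach \cite{CC05}, whose symmetry argument we used above, achieves an expected violated fraction $n/(M+1)$, but it needs the sampled sets themselves. The point of Theorem \ref{th-filter} is that the fast and the slow methods have the same oracle and the same update. They differ only in which cuts they keep.

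\section{Conclusion}

We have found the worst-case exponents of random multi-constraint projection with memory in large fixed dimension. They are $2$ for strongly convex optimization and $1$ for successive projections. For the polyhedral scheme, larger batches improve neither these exponents nor the dependence of the total number of projections on $m$. The same exponents hold for cyclic selection and for adding every cut. High accuracy is nevertheless possible with sampled projections alone, provided the algorithm rejects some valid cuts. It remains open to find the smallest dimension in which the separation occurs, and to decide whether the exponents $2$ and $1$ remain sharp when $\cP_0=\R^n$.

\end{document}
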